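# α-Control of the Bayesian Non-marginal Multiple Testing Procedure Under Spatial Groups: Validity in Two Dimensions and Breakdown in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian non-marginal procedure of Chandra and Bhattacharya is brought to level $\alpha$ by adjusting its penalty until the expected modified false discovery rate equals $\alpha$. In this article we ask whether the error proportion in the data at hand is then close to $\alpha$ when the number of hypotheses is large. We take independent hypotheses on a $D$-dimensional lattice, each grouped with its neighbours, and penalties of at least $1/2$. For $D\le2$ the answer is yes. For $D\ge3$ the limiting error curve has a jump, once the sample size is large and the signals percolate through the groups. For nearest-neighbour groups the dividing line is exactly the percolation threshold.

For normal means we determine the location and size of the jump to first order. It covers a non-vanishing fraction of the available levels. At those levels the error proportion has a two-point limit law: either the giant cluster of signals is missed, or it is discovered and the nominal level is exceeded by a constant factor.

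## 1 Introduction

A false discovery rate is an average over data sets. It is informative about a single study because, for thresholding rules and many independent tests, the false discovery proportion concentrates around its mean (Genovese and Wasserman, 2004). The familiar exceptions come from strong dependence in the data (Finner et al., 2007).

Chandra and Bhattacharya (2019) proposed a procedure in which a discovery counts as correct only if all the decisions in its group are correct. For a fixed number of hypotheses, they showed that the expected error rate is continuous in the penalty, so that it can be tuned to a prescribed level. Chandra and Bhattacharya (2020a) studied this $\alpha$-control as the sample size $n$ grows. Chandra and Bhattacharya (2020b) extended it to a number of hypotheses growing subexponentially in $n$. These results on $\alpha$-control concern expectations, and the asymptotic ones concern regimes in which every hypothesis can eventually be decided correctly.

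We study the complementary regime, where there are so many hypotheses that errors are unavoidable. We ask whether tuning the expected error rate also tunes the actual one. Overlapping groups link the decisions in long chains, and it turns out that these chains can destroy concentration even for independent data. This happens for volumes but not, in the limit, for time series or planar images. We obtain the exact criterion for nearest-neighbour groups, and the limit law of the error proportion for normal means.

The mechanism comes from the physics of random fields, where Imry and Ma (1975) predicted the special role of dimension two. Our proof for $D\le2$ adapts the argument of Aizenman and Wehr (1990), with a small perturbation of the disorder as in Chatterjee (2018). For $D\ge3$, order in the random field Ising model was proved by Imbrie (1985) and Bricmont and Kupiainen (1988), and more simply by Ding and Zhuang (2024). Chen et al. (2025) and Jahnel et al. (2026) extend the last method to other models.

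The proofs for $D\ge3$ just cited use a symmetry exchanging the phases. The non-marginal criterion has no such symmetry, and it lives on a percolation cluster. We therefore prove the tool we need directly. It combines renormalization in the spirit of Imbrie and of Bricmont and Kupiainen with the density estimate from the theory of minimal surfaces (see Maggi, 2012).

## 2 A brief overview of the non-marginal procedure on a lattice

Index $m=\ell^D$ hypotheses by the torus $\mathbb T=(\mathbb Z/\ell\mathbb Z)^D$, where $\ell$ is a power of two. Distances and diameters are in the supremum norm, and $B(i,a)$ is the ball of radius $a$ around $i$. Fix a symmetric set $G\subset\mathbb Z^D$ with $0\in G\subset B(0,g)$, and put $k=|G|$. The group of hypothesis $i$ is $G_i=i+G$.

Let $r_i=1$ if the $i$-th null hypothesis is false, in which case we call $i$ a *signal*. Let $d_i=1$ if it is rejected. We identify a decision vector $d$ with its set of rejections. Given the data $\mathbf X_n$, put
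$$v_i=P(r_i=1\mid \mathbf X_n),\qquad w_i(d)=P\big(r_i=1,\ r_j=d_j\text{ for all }j\in G_i\setminus\{i\}\mid \mathbf X_n\big).$$
The non-marginal decision $\hat d$ with penalty $\beta\in(0,1)$ maximizes
$$f_\beta(d)=\sum_i d_i\,(w_i(d)-\beta)=(1-\beta)|d|-\mathcal E(d),\qquad \mathcal E(d)=\sum_i d_i\,(1-w_i(d)).$$

### 2.1 Error measures and calibration

A rejection at $i$ is an error if some decision in $G_i$ is wrong. Let $R=|\hat d|$, and let $mFDP$ be the number of errors divided by $R\vee1$. Its posterior mean is $mFDR_{\mathbf X_n}=\mathcal E(\hat d)/(R\vee1)$. When $R>0$,
$$mFDR_{\mathbf X_n}=1-\beta-\frac{\max_d f_\beta(d)}{R}\ \le\ 1-\beta. \tag{2.1}$$
The quantity used for tuning is $mpBFDR_\beta=\mathbb E[mFDR_{\mathbf X_n}\mid R>0]$.

**Definition 1.** A deterministic sequence of penalties is *calibrated* at a level, or at a sequence of levels, if the ratio of $mpBFDR$ to the level tends to $1$.

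We focus on levels reached with $\beta\ge1/2$, where an error costs at least as much as a true discovery earns.

Section 3 gives the assumptions and the limiting error curve. Sections 4 and 5 treat $D\le2$ and $D\ge3$. Section 6 gives exact asymptotics for normal means, and Section 7 concludes. All proofs are in the supplement.

## 3 Preliminaries for the high-dimensional analysis

### 3.1 Assumptions

Write $u_i=\min(v_i,1-v_i)$ and $S=\{i:v_i>1/2\}$. The Bayes error of a single test is $\epsilon_n=\mathbb Eu_i$.

**(A1)** Each hypothesis has its own sample of size $n$. The pairs formed by $r_i$ and this sample are i.i.d., with $P(r_i=1)=p\in(0,1)$. The law $\nu$ of $v_i$ has no atoms and has $1$ in its support.

**(A2)** $\epsilon_n\to0$ as $n\to\infty$.

Under (A1), $w_i(d)=v_i\prod_{j\in G_i\setminus\{i\}}v_j^{d_j}(1-v_j)^{1-d_j}$.

Call $i$ and $j$ adjacent if $i-j\in G$. This defines paths and *clusters* in any set of sites. Let $\theta$ be the probability that the origin of $\mathbb Z^D$ lies in an infinite cluster of signals.

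For $L$ a power of two, call a site *$L$-large* if its cluster has diameter at least $L/2$. Let $U_L$ be the event that $[0,L)^D$ contains an $L$-large site, and that all $L$-large sites of $[-L,2L)^D$ are joined by paths inside $[-2L,3L)^D$.

**(A3)** $\theta>0$, and for the set of signals $P(U_L^c)$ decays faster than every power of $L$.

**Lemma 2.** *Let $D\ge3$. Then (A3) holds in each of the following cases.*

*(a) $G$ consists of $0$ and its $2D$ nearest neighbours, and $p$ exceeds the site percolation threshold $p_c(\mathbb Z^D)$.*

*(b) $G=B(0,g)$ and $pg^D\ge 2D\,4^D$.*

Case (b) allows arbitrarily small $p$. It asks only that the expected number of signals in a group exceed a constant.

### 3.2 The limiting error curve

**Lemma 3.** *Assume (A1), fix $n$, and let $m\to\infty$. Then $m^{-1}\max_d f_\beta(d)$ converges in probability to a convex function $\Phi_n(\beta)$, which is positive on $(0,1)$. Put*
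$$\rho_+(\beta)=-\Phi_n'(\beta-),\qquad \rho_-(\beta)=-\Phi_n'(\beta+),\qquad \alpha_\pm(\beta)=1-\beta-\frac{\Phi_n(\beta)}{\rho_\pm(\beta)}.$$
*If $\beta_m\to\beta\in(0,1)$, then up to $o_P(1)$,*
$$R/m\in[\rho_-(\beta),\rho_+(\beta)],\qquad mFDR_{\mathbf X_n}\in[\alpha_-(\beta),\alpha_+(\beta)],\qquad mFDP=mFDR_{\mathbf X_n}.$$
*Moreover, $\alpha_+(\beta')\le\alpha_-(\beta)$ whenever $\beta<\beta'$.*

Thus the limiting error curve is non-increasing, and it jumps exactly where $\Phi_n$ is not differentiable. On $(1/2,1)$ it decreases from $\bar\alpha_n=\alpha_-(1/2)$ to $0$.

## 4 Validity of α-control in dimensions one and two

**Theorem 4.** *Assume (A1) and fix $n$. Suppose that $D\le2$, or that $S$ almost surely has no infinite cluster in $\mathbb Z^D$. Then the limiting error curve is continuous on $(1/2,1)$. For every $\alpha\in(0,\bar\alpha_n)$ there are penalties calibrated at $\alpha$, and for all such penalties*
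$$mFDR_{\mathbf X_n}\to\alpha\quad\text{and}\quad mFDP\to\alpha\qquad\text{in probability as }m\to\infty.$$

In the plane this requires no condition on the shape of the groups or on the proportion or strength of the signals.

## 5 Breakdown of α-control in three or more dimensions

Let $\mathcal C$ be the set of signals whose cluster in $\mathbb T$ has diameter at least $\ell/4$. We call it the giant cluster. Its density $|\mathcal C|/m$ tends to $\theta$.

**Theorem 5.** *Let $D\ge3$ and assume (A1)–(A3).*

*(a) As $n\to\infty$ and $m\to\infty$, with no relation between them,*
$$\sup_{1/2\le\beta<1}\ \frac1m\,\mathbb E\min\big\{|\mathcal C\cap\hat d|,\ |\mathcal C\setminus\hat d|\big\}\to0.$$

*(b) For every sufficiently large fixed $n$, the limiting error curve jumps at some $\beta_c(n)\in(1/2,1)$. The jump in the density of discoveries satisfies $\rho_+(\beta_c)-\rho_-(\beta_c)\to\theta$ as $n\to\infty$.*

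Since $P(i\in S)\to p$, Theorems 4 and 5 and Lemma 2 give the following criterion.

**Corollary 6.** *Assume (A1) and (A2), with nearest-neighbour groups and $p\ne p_c(\mathbb Z^D)$. For all sufficiently large $n$, the limiting error curve has a jump in $(1/2,1)$ if and only if $D\ge3$ and $p>p_c(\mathbb Z^D)$.*

**Remark 7.** Heuristically, accepting the null hypotheses in a cube of side $L$ inside the giant cluster turns about $L^{D-1}$ neighbouring discoveries into errors. The evidence inside the cube fluctuates by about $L^{D/2}$. For $D\ge3$ the fluctuation cannot pay for the boundary, so the cluster is decided as a whole.

## 6 Illustration with normal means: the exact gap and the limit law

Let the $i$-th sample consist of $n$ independent $N(\mu r_i,1)$ observations, where $\mu\neq0$. Then (A1) and (A2) hold, and
$$\epsilon_n\sim\sqrt{\frac{8p(1-p)}{\pi n\mu^2}}\ e^{-n\mu^2/8}.$$
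The best procedure gets every decision right with probability $(1-\epsilon_n)^m$. Hence $m\epsilon_n\to\infty$ is exactly the regime in which errors are unavoidable.

The jump is governed by the cost of one doubtful hypothesis. On $\mathbb Z^D$, set $v_j=r_j$ for $j\ne0$ and $v_0=1/(1+e^{-t})$. With $S$ and $\mathcal E$ computed from these values, define
$$\lambda(t)=\inf_{F\text{ finite}}\mathcal E(S\setminus F),\qquad \Lambda=\frac12\int_{-\infty}^\infty\mathbb E\lambda(t)\,\cosh(t/2)\,dt.$$
The constant $\Lambda$ depends only on $G$ and $p$. Let $\mathcal N$ be the largest number of disjoint infinite paths of signals that start in $G\setminus\{0\}$ and avoid $0$. We show that, under (A3),
$$0<\mathbb E\mathcal N\le\Lambda\le(k-1)p+\tfrac12. \tag{6.1}$$

**Theorem 8.** *In the normal means model, let $D\ge3$ and assume (A3). If $m_n\epsilon_n\to\infty$, then for every $x\ge0$, in probability,*
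$$\frac{\max_d f_{1-x\epsilon_n}(d)}{m_n\epsilon_n}\to\Psi(x):=\max\{x(p-\theta),\ xp-\Lambda\}. \tag{6.2}$$
*The jump of Theorem 5 satisfies*
$$1-\beta_c\sim\frac{\Lambda}{\theta}\,\epsilon_n,\qquad\alpha_-(\beta_c)=o(\epsilon_n),\qquad\alpha_+(\beta_c)\sim\frac\Lambda p\,\epsilon_n,$$
*whereas $\bar\alpha_n\le\{(k-1)p+\frac12+o(1)\}\,\epsilon_n/p$.*

So the curve asymptotically skips at least the fraction $\Lambda/\{(k-1)p+\frac12\}$ of its whole range $(0,\bar\alpha_n)$. The skipped levels can still be met in expectation, and our final result shows how.

**Theorem 9.** *In the setting of Theorem 8, let $m_n\epsilon_n\to\infty$ at any rate. Fix $q\in(0,1)$ and put $\alpha_n=q\Lambda\epsilon_n/p$. For large $n$ there is a penalty $\beta_n$ with $mpBFDR_{\beta_n}=\alpha_n$. For every sequence of penalties calibrated at $\alpha_n$,*
$$\left(\frac{mFDR_{\mathbf X_n}}{\alpha_n},\ \frac{mFDP}{\alpha_n},\ \frac{|\mathcal C\cap\hat d|}{|\mathcal C|}\right)\ \xrightarrow{\ d\ }\ \left(\frac\xi q,\ \frac\xi q,\ \xi\right),\qquad\xi\sim\mathrm{Bernoulli}(q).$$

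**Remark 10.** Take $q=1/10$. In the limit, nine data sets in ten miss almost the entire giant cluster, although each of its signals is individually almost certain. The tenth discovers it, with ten times the nominal error proportion. This does not conflict with Chandra and Bhattacharya (2020b), whose $\alpha$-control theorems concern fixed levels and subexponential $m_n$.

## 7 Summary and conclusion

Calibrating the non-marginal procedure in expectation also calibrates its actual error proportion in dimensions one and two. In higher dimensions, percolating signals produce a gap in the error curve. For normal means we have located the gap and shown that calibration inside it acts like a coin toss. Since the data are independent, the effect is created by the overlapping groups.

The results have limits. They concern product posteriors and penalties fixed before seeing the data. The breakdown is proved for large $n$, and Theorem 4 gives no rate of convergence. We have not treated dependent priors, data-driven penalties, or continuity of the curve for $\beta<1/2$.

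---

# Supplementary Material

## S-1 Proof of Lemma 2

**(a)** We use the following result for nearest-neighbour site percolation with $p>p_c$ (Penrose and Pisztora, 1996, building on Grimmett and Marstrand, 1990). Fix $\gamma\in(0,1)$. For large $L$, with probability at least $1-e^{-cL}$, a box of side $L$ contains a cluster joining opposite faces and no other cluster of diameter at least $\gamma L$.

Apply this to $[0,L)^D$ and to $[-2L,3L)^D$. Every $L$-large site of $[-L,2L)^D$ belongs to a cluster of the larger box with diameter at least $L/2$. Hence $U_L$ holds.

**(b)** This is a standard Peierls argument. Partition the lattice into cells of side $b$, a power of two in $(g/4,g/2]$. Signals in equal or touching cells are adjacent, and a cell is empty of signals with probability at most $e^{-2D}$.

Since $3^De^{-2D}<1$, outside an event of probability $e^{-cL}$ the box $[-2L,3L)^D$ contains no chain of touching empty cells with diameter at least $L/8$. Planar duality then gives a crossing of a face of $[0,L)^D$ by occupied cells. The same count shows that occupied cells percolate in a plane, so $\theta>0$.

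Suppose the box has two clusters of diameter at least $L/2$. Inside its convex hull $\mathcal B$, let $Y$ and $Y'$ be their closed $g/2$-neighbourhoods. These are disjoint and connected. Let $O$ be the component of $\mathcal B\setminus Y$ containing $Y'$.

By unicoherence of the cube, the relative boundary $\partial O$ is connected. Its diameter is at least $L/4$, because removing a cube of side $L/4$ from $\mathcal B$ leaves a connected set meeting both $Y$ and $Y'$. No signal of the box is at distance less than $g/2$ from $\partial O$. The cells along $\partial O$ therefore form a forbidden chain. ∎

## S-2 Elementary facts and proof of Lemma 3

**(F1) There are no ties.** For fixed $\beta\in(0,1)$ and $d\ne d'$, the difference $f_\beta(d)-f_\beta(d')$ is a polynomial in $v$ that is positive at $v=d$. Since $\nu$ has no atoms, it is almost surely nonzero. In particular, $mpBFDR_\beta$ is continuous in $\beta$.

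**(F2) Structure for $\beta\ge1/2$.** Removing a site $j\notin S$ from $d$ removes a negative term and does not decrease any other term. Hence $\hat d\subset S$.

On subsets of $S$, each $w_i$ is a polynomial in $d$ with non-negative coefficients. So $w_i$ is increasing and $f_\beta$ is supermodular there. Also, $f_\beta$ splits into a sum over the clusters of $S$. Comparing $\hat d$ with $S$ gives
$$(1-\beta)|S\setminus\hat d|+\mathcal E(\hat d)\le\mathcal E(S)\le\sum_{i\in S}\sum_{j\in G_i}u_j. \tag{S.1}$$

**(F3) Realized errors.** Given the data, the number of errors is a sum of indicators, each dependent on at most $k^2$ of them. Its conditional mean is $\mathcal E(\hat d)$ and its conditional variance is at most $k^2\mathcal E(\hat d)$.

*Proof of Lemma 3.* Tile $\mathbb T$ by cubes of side $b$. Deleting the terms whose group meets two tiles changes $f_\beta$ by $O(m/b)$. The remaining maximum is a sum of bounded i.i.d. variables. Letting $m\to\infty$ and then $b\to\infty$ gives a convex limit $\Phi_n$ with $\Phi_n(1)=0$.

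For $\beta<1$ and large $b$, rejecting every tile on which all the $v_i$ are close to $1$ shows that $\Phi_n(\beta)>0$. Hence $\rho_-(\beta)>0$.

The number $-R$ is a subgradient of the convex function $\beta\mapsto\max_df_\beta(d)$. This gives the bounds on $R/m$. The statements about the error proportions follow from (2.1) and (F3).

Finally, $1-mFDR_{\mathbf X_n}$ is the point where the corresponding supporting line crosses zero. For a non-negative, non-increasing convex function this point is non-decreasing in $\beta$. This proves monotonicity both for finite $m$ and in the limit. ∎

## S-3 Proof of Theorem 4

Fix $\beta\in(1/2,1)$ and work on $\mathbb Z^D$.

**Step 1: extremal decisions.** For a box $B$ and $A\subset S$, let $d^{B,A}$ maximize
$$f_B(d)=\sum_{i:\,G_i\cap B\ne\emptyset}d_i(w_i(d)-\beta)$$
among decisions equal to $A$ outside $B$. By supermodularity and (F1), $d^{B,A}$ increases with $A$: compare two maximizers with their union and intersection. Hence, as $B$ grows, $d^{B,S}$ decreases to a limit $d^+$ and $d^{B,\emptyset}$ increases to a limit $d^-\le d^+$. Both are translation-covariant functions of $v$.

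It suffices for continuity at $\beta$ to show that $d^+=d^-$ almost surely. Indeed, on the torus $\hat d_j$ lies between $d_j^{B(j,a),\emptyset}$ and $d_j^{B(j,a),S}$. For large $a$ these two local variables then agree with high probability. By (F1) they are also unchanged, with high probability, under a small change of $\beta$. The law of large numbers gives $\rho_+(\beta)=\rho_-(\beta)$.

If all clusters of $S$ are finite, then $d^+=d^-$ by (F2). So let $D\le2$.

**Step 2: response to one observation.** Put $\partial_j(d)=\partial f_\beta(d)/\partial v_j$. This is bounded by $k$ in absolute value. It is positive if $d_j=1$ and non-positive if $d_j=0$. It therefore suffices to show that
$$\Delta_j:=\partial_j(d^+)-\partial_j(d^-)=0\quad\text{almost surely.}$$

For $B=B(0,b)$, let $\Gamma_b=f_B(d^{B,S})-f_B(d^{B,\emptyset})$. The boundary condition affects only $O(b^{D-1})$ terms, so $|\Gamma_b|\le Cb^{D-1}$.

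Let $v_{-j}$ denote all coordinates but the $j$-th, and let $\Delta_j(s)$ be $\Delta_j$ with $v_j$ replaced by $s$. For almost every $v_{-j}$, ties occur for only countably many $s$. Define
$$\delta_j^b=\Gamma_b-\mathbb E[\Gamma_b\mid v_{-j}],\qquad\delta_j=\int\nu(dy)\int_y^{v_j}\Delta_j(s)\,ds.$$
For $j\in B$, both maxima in $\Gamma_b$ are convex in $v_j$, with slopes $\partial_j(d^{B,S})$ and $\partial_j(d^{B,\emptyset})$. So $|\delta_j^b|\le2k$. By the monotone convergence in Step 1, $\mathbb E|\delta_j^b-\delta_j|\to0$ uniformly over $j\in B(0,b/2)$.

**Step 3: $\delta_0=0$ almost surely.** Suppose not. Then for some $a$, the bounded variables $\phi_j=\mathbb E[\delta_j\mid v_{B(j,a)}]$ satisfy
$$c:=\mathbb E\phi_j^2=\mathbb E\phi_j\delta_j>0,\qquad\mathbb E[\phi_j\mid v_{-j}]=0.$$
Let $J=(2a+1)\mathbb Z^D\cap B(0,b/2)$. The $\phi_j$ with $j\in J$ are independent. For small $t$, let $P_t$ have density $\prod_{j\in J}(1+t\phi_j)$. Then
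$$\frac d{dt}\mathbb E_t\Gamma_b=\mathbb E_t\sum_{j\in J}\frac{\delta_j^b\,\phi_j}{1+t\phi_j}.$$

By Step 2 and the ergodic theorem, $|J|^{-1}\sum_J\delta_j^b\phi_j\to c$ in $L^2(P)$. Fix $T>0$. For $0\le t\le T|J|^{-1/2}$, the density of $P_t$ has second moment at most $e^{cT^2}$. By the Cauchy–Schwarz inequality, the derivative is $(c+o(1))|J|$ uniformly on this range. Integration gives
$$(c+o(1))\,T\,|J|^{1/2}\le2Cb^{D-1}.$$
Now $|J|^{1/2}$ has order $b^{D/2}\ge b^{D-1}$, and $T$ is arbitrary. This is a contradiction.

**Step 4: $\Delta_0=0$ almost surely.** For almost every $v_{-0}$, Step 3 shows that $y\mapsto\int_0^y\Delta_0(s)\,ds$ is constant on the support of $\nu$. The integrand is a difference of monotone functions, so it is the derivative of this function outside a countable set. The support has no isolated points, and $\nu$ gives countable sets no mass. Hence $\Delta_0(v_0)=0$ almost surely.

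**Step 5: calibration.** Write $\alpha(\beta)$ for the continuous curve. It takes every value $\alpha\in(0,\bar\alpha_n)$, so a constant calibrated penalty exists.

Let $\beta^*$ be a limit point of any calibrated sequence. By (2.1), $\beta^*<1$. By monotonicity of $mFDR_{\mathbf X_n}$, $\beta^*>1/2$. Along the subsequence, Lemma 3 gives $mFDR_{\mathbf X_n}\to\alpha(\beta^*)$ in probability, and taking expectations gives $\alpha(\beta^*)=\alpha$. Lemma 3 transfers the convergence to $mFDP$. ∎

## S-4 An auxiliary result on random minimization problems

In this section $D\ge3$, $K=40D^2$, and constants $c,C$ depend only on $D$. The torus $\mathbb T$ has side a power of two, at least $32$, and $M$ is a power of two.

We write $\partial A$ for the set of nearest-neighbour edges leaving $A$, and $\partial_QA$ for those inside a cube $Q$. We use the standard isoperimetric inequalities
$$|A|^{1-1/D}\le|\partial A|\ \text{ in }\mathbb Z^D,\qquad\min(|Q\cap A|,|Q\setminus A|)^{1-1/D}\le C|\partial_QA|.$$

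An *$M$-system* is built from i.i.d. variables $(\omega_z)_{z\in\mathbb T}$ and a finite set $\Sigma$. It consists of functions $H_z:\Sigma^{\mathbb T}\to[-M,M]$, two reference configurations $\sigma^0,\sigma^1\in\Sigma^{\mathbb T}$, and a division of the sites into *good* and *bad*. All are translation-covariant functions of $\omega$, subject to three conditions.

**(H1)** $H_z(\sigma)$ depends only on $\sigma$ and $\omega$ in $B(z,1)$, and $\sigma_z^t$ only on $\omega$ in $B(z,1)$. The event that $z$ is bad depends only on $\omega$ in $B(z,5)$ and has probability at most $M^{-K}$.

**(H2)** $H=\sum_zH_z$ is almost surely injective. Let $\hat\sigma$ be its minimizer. Call $z$ *mixed* if $\hat\sigma$ agrees on $B(z,1)$ with neither $\sigma^0$ nor $\sigma^1$.

**(H3)** Almost surely, every good $z$ satisfies:

- $\sigma^0_z\ne\sigma^1_z$, and $|H_y(\sigma^t)|\le M^{-1/10}$ for $y\in B(z,3)$ and $t=0,1$;
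- $H_z(\hat\sigma)\ge-M^{-1/10}$;
- if $z$ is mixed, then $H_y(\hat\sigma)\ge1$ for some $y\in B(z,3)$.

Let $\mathrm{dist}$ denote the fraction of sites at which two configurations differ.

**Proposition S-1.** *For $M\ge M_0(D)$, every $M$-system satisfies $\mathbb E\min_t\mathrm{dist}(\hat\sigma,\sigma^t)\le1/M$.*

We use induction on the side of the torus, simultaneously for all $M\ge M_0$. Put
$$N=M^{16D},\qquad M'=M^{20D},\qquad\eta=M^{-1/20},\qquad\tau=(N/M^2)^{D-1}.$$

### S-4.1 Separating boundary costs from fields

Let $s_z(\sigma)=1\{\sigma_z=\sigma_z^1\}$ and $\chi_z(\sigma)=1\{H_z(\sigma)\ge1\}$. Let $h_z=H_z(\sigma^1)-H_z(\sigma^0)$ if this is at most $2M^{-1/10}$ in absolute value, and $h_z=0$ otherwise. Define
$$e_z=H_z-H_z(\sigma^0)-h_zs_z-\chi_z+7^{-D}\sum_{y\in B(z,3)}\chi_y,\qquad\mathcal H_Q=\sum_{z\in Q}(e_z+h_zs_z).$$
Then $\mathcal H_{\mathbb T}=H-H(\sigma^0)$ and $|e_z|\le3M$. Both $e_z$ and $h_z$ depend only on $B(z,4)$.

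Let $I$ be the set of mixed sites and $c_0=7^{-D}/2$. For good $z$,
$$e_z(\sigma^t)=0,\qquad s_z(\sigma^t)=t,\qquad e_z(\hat\sigma)\ge c_01_I(z). \tag{S.2}$$
To check the last claim, suppose first that $\chi_y(\hat\sigma)=1$ for some $y\in B(z,3)$. Then $e_z(\hat\sigma)\ge7^{-D}-4M^{-1/10}\ge c_0$. Otherwise $z$ is not mixed, and $e_z(\hat\sigma)=0$.

Let $A_t=\{z:\hat\sigma_z=\sigma_z^t\}$. The definitions give the following property.

**(∗)** Every site outside $A_0\cup A_1$ is mixed. A site of $A_t$ with a nearest neighbour outside $A_t$ is mixed or bad.

### S-4.2 Bounding the fields by the perimeter

Let $\bar h=\mathbb Eh_z$. Call a dyadic cube $Q$ of side at most $16N$ *flat* if every dyadic cube $Q'\subseteq Q$, of side $r$, satisfies
$$\Big|\sum_{z\in Q'}(h_z-\bar h)\Big|\le\eta\,r^{D-5/4}.$$
Apply Hoeffding's inequality on each residue class modulo $16$. One such bound fails with probability at most $C\exp(-cM^{1/10}r^{D-5/2})$. Since $D\ge3$, the cube $Q$ is flat with probability at least $1-\exp(-M^{1/20})$.

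Let $Q$ be flat, let $h_Q$ be the average of $h$ on $Q$, and let $A\subset Q$. Write $a_{Q'}$ for the density of $A$ in $Q'$, and $Q''$ for the dyadic parent of $Q'$. Telescoping gives
$$\sum_{z\in A}h_z-h_Q|A|=\sum_{Q'\subsetneq Q}(a_{Q'}-a_{Q''})\sum_{z\in Q'}(h_z-\bar h).$$
Isoperimetry gives $|a_{Q'}-a_{Q''}|\le Cr^{1-D}|\partial_{Q''}A|$. Cubes of side $r$ thus contribute at most $C\eta r^{-1/4}|\partial_QA|$. Summing over dyadic $r$,
$$\Big|\sum_{z\in A}h_z-h_Q|A|\Big|\le C\eta\,|\partial_QA|. \tag{S.3}$$
If $Q$ is flat and has $b_Q$ bad sites, then (S.2), (∗) and (S.3) give
$$\mathcal H_Q(\hat\sigma)\ge\tfrac12c_0|I\cap Q|+h_Q|A_1\cap Q|-CMb_Q. \tag{S.4}$$

### S-4.3 Two cases that need no induction

*Case 1: the side of $\mathbb T$ is at most $16N$.* With probability at least $1-1/M$, the whole torus is flat and has no bad site. Then $\mathcal H_{\mathbb T}(\sigma^t)=th_{\mathbb T}|\mathbb T|$, so (S.4) and minimality force $I=\emptyset$. By (∗), $\hat\sigma$ equals $\sigma^0$ or $\sigma^1$.

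From now on the side is at least $32N$. Tile $\mathbb T$ by dyadic *blocks* of side $N$.

*Case 2: $|\bar h|>2\eta N^{-5/4}$.* Take $t=0$ if $\bar h>0$, and $t=1$ otherwise. On a flat block $Q$ without bad sites, (S.4) and (∗) give
$$\mathcal H_Q(\hat\sigma)-\mathcal H_Q(\sigma^t)\ge\eta N^{-5/4}|Q\setminus A_t|.$$
On any other block the difference is at least $-CMN^D$. The differences have non-positive sum, so $\mathrm{dist}(\hat\sigma,\sigma^t)$ is at most $N^2$ times the fraction of other blocks. Its expectation is at most
$$N^2\big(N^DM^{-K}+\exp(-M^{1/20})\big)\le1/M.$$

### S-4.4 The renormalization step

It remains to treat $|\bar h|\le2\eta N^{-5/4}$. Flat blocks then have $|h_Q|\le3\eta N^{-5/4}$. We construct an $M'$-system whose sites are the blocks. For a block $Z$, the ball $B(Z,a)$ is measured in blocks.

*Good blocks.* Call a block *fine* if it is flat and has at most $50D\cdot16^D$ bad sites. Call $Z$ good if all blocks of $B(Z,4)$ are fine. Using residue classes modulo $16$ again, $Z$ is bad with probability at most
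$$C(N^DM^{-K})^{50D}+C\exp(-M^{1/20})\le M'^{-K}.$$

*References.* Let $\mathcal D$ be the set of sites within distance $M^2$ of a bad site. Divide it into components by joining sites at distance at most $2$. On each component of diameter at most $N/4$, let $\tilde\sigma^t$ be the minimizer of $H$ among configurations equal to $\sigma^t$ outside that component. Elsewhere let $\tilde\sigma^t=\sigma^t$.

*Energies.* Put $H'_Z=\mathcal H_Z/\tau$. Then $|H'_Z|\le4M^{18D-1}\le M'$.

Conditions (H1) and (H2) follow from the construction, and the minimizer is unchanged. We verify (H3) at a good block $Z$.

Let $Y\in B(Z,3)$. All but $CM^{2D}$ sites of $Y$ are more than distance $4$ from $\mathcal D$. So $\tilde\sigma^0$ and $\tilde\sigma^1$ differ on $Y$, and (S.2) and (S.4) give
$$|\mathcal H_Y(\tilde\sigma^t)|\le N^{D-5/4},\qquad\mathcal H_Y(\hat\sigma)\ge\tfrac12c_0|I\cap Y|-N^{D-5/4}. \tag{S.5}$$
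Since $N^{D-5/4}/\tau=M^{-2D-2}\le M'^{-1/10}$, the first two parts of (H3) hold.

For the third part, suppose that $H'_Y(\hat\sigma)<1$ for all $Y\in B(Z,3)$. We show that $Z$ is not mixed. Let $W$ be the union of these blocks. By (S.5), $|I\cap W|\le C\tau$. By (∗) and isoperimetry applied to $A_1\cap W$, there is $t\in\{0,1\}$ with
$$|W\setminus A_t|\le C(N/M^2)^D. \tag{S.6}$$

**Claim.** *Every site $x\notin\mathcal D$ in a block of $B(Z,2)$ belongs to $A_t$.*

Suppose not. For $r=10,20,\ldots$ up to $N$, put
$$A=B(x,r)\setminus A_t,\qquad V(r)=|A|,\qquad\Delta=V(r)-V(r-10),$$
with $V(0)=1$. Let $b$ be the number of bad sites in $B(x,r)$, and let $\iota=|I\cap B(x,r-4)|$. By (∗),
$$|\partial A|\le C(\iota+b+\Delta).$$

Compare $\hat\sigma$ with the configuration obtained by setting it to $\sigma^t$ on $B(x,r)$.

By (S.2), the sum of the $e_z$ over $B(x,r-4)$ falls by at least $c_0\iota-CMb$. Any other $e_z$ changes only if $z$ is within distance $4$ of $A\setminus B(x,r-10)$. These terms change by at most $CM\Delta$ in total.

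The field terms change by $\pm\sum_Ah_z$, up to an error of at most $\eta$ for each mixed or bad site of $A$. Apply (S.3) block by block and use $|A|\le CN|\partial A|$. This gives $|\sum_Ah_z|\le C\eta|\partial A|$. So the field terms change by at most $C\eta(\iota+b+\Delta)$.

Minimality of $\hat\sigma$ now gives $\iota\le CM(b+\Delta)$. By isoperimetry,
$$V(r)^{1-1/D}\le C_1M(b+\Delta).$$
Whenever $C_1Mb\le\frac12V(r)^{1-1/D}$, concavity yields
$$V(r)^{1/D}-V(r-10)^{1/D}\ge\frac1{2DC_1M}.$$
This applies for $r\le M^2$, where $b=0$. Beyond that radius $V(r)^{1-1/D}\ge cM^{D-1}\ge cM^2$, while $b\le C$, so it continues to apply. At the last radius we obtain $|W\setminus A_t|\ge c(N/M)^D$. This contradicts (S.6) and proves the claim.

Each component of $\mathcal D$ meeting the blocks of $B(Z,1)$ has diameter at most $CM^2$. By the claim, $\hat\sigma=\sigma^t$ at all sites outside it and within distance $2$ of it. Minimality and (H2) give $\hat\sigma=\tilde\sigma^t$ on the component. Thus $\hat\sigma=\tilde\sigma^t$ on $B(Z,1)$, and (H3) holds.

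Applying the induction hypothesis to the new system gives
$$\mathbb E\min_t\mathrm{dist}(\hat\sigma,\sigma^t)\le\frac1{M'}+P(0\in\mathcal D)\le\frac1{M'}+CM^{2D-K}\le\frac1M.\qquad∎$$

## S-5 Proof of Theorem 5

Fix a large power of two $L$, and put $M=4L^D$ and $\zeta=L^{-2D}$. Here "large" means $L$-large for $S$.

For $t=0,1$, let $d^t$ equal $t$ on large sites, $0$ outside $S$, and $\hat d$ on the remaining clusters of $S$. By (F2), $d^t_i$ depends only on $v$ in $B(i,L/2+g)$. We claim that for $n\ge n_0(L)$, $\ell\ge32L$ and $\beta\in[1/2,1)$,
$$\mathbb E\min_t|\hat d\,\triangle\,d^t|\le m/M. \tag{S.7}$$

If $1-\beta>\zeta$, then (S.1) gives $\mathbb E|\hat d\triangle d^1|\le km\epsilon_n/\zeta$, which suffices.

Let $1-\beta\le\zeta$. Take the dyadic cubes $z$ of side $L$ as sites, $d^0$ and $d^1$ as references, and
$$H_z(d)=4\sum_{i\in z}\big[d_i(\beta-w_i(d))-d_i^0(\beta-w_i(d^0))\big].$$
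Call $z$ good if $S$ satisfies the translate of $U_L$ at $z$, and $u_i\le\zeta$ throughout the cubes of $B(z,4)$. By (A2), the probability that $z$ is bad tends, as $n\to\infty$, to $P(U_L^c)$ for the signals. By (A3) this is less than $M^{-K}$. So (H1) holds, and (F1) gives (H2).

Let $z$ be good. It contains a large site, so the references differ on $z$. For $d\in\{d^0,d^1,\hat d\}$, only large sites contribute to $H_y(d)$. For $y\in B(z,3)$, a large site $i\in y$ has $w_i(d^1)\ge1-k\zeta$. Therefore
$$H_y(d^0)=0,\qquad|H_y(d^1)|\le4kL^{-D},\qquad H_y(\hat d)\ge-4L^{-D}.$$

If $z$ is mixed, two large sites in the cubes of $B(z,1)$ receive different decisions. By $U_L$, some cube $y\in B(z,2)$ contains a rejected large site $i$ adjacent to an accepted site of $S$. Then $w_i(\hat d)\le\zeta$, and so
$$H_y(\hat d)\ge4(1-2\zeta-L^{-D})\ge1.$$
This proves (H3), and Proposition S-1 gives (S.7).

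**(a)** Let $\theta_L$ be the probability that the origin is $L$-large for the signals, so that $\theta_L\downarrow\theta$. The symmetric difference between $\mathcal C$ and the large sites of $S$ has expected size at most $m(\theta_L-\theta+o(1))$. Combine this with (S.7) and let $L\to\infty$. The same local approximation gives $|\mathcal C|/m\to\theta$ in probability.

**(b)** Put $\kappa(\beta)=P(d_0^0=1)$, which is continuous in $\beta$ by (F1). Put $\theta_{n,L}=P(0\text{ is large})$.

At points of differentiability of $\Phi_n$, write $\rho=\rho_\pm$. By (S.7) and the law of large numbers, $\rho-\kappa$ is within $1/M$ of $0$ or of $\theta_{n,L}$. For $1-\beta>\zeta$ the second alternative holds. Also, $\sum_{i\in\hat d}(1-v_i)\le(1-\beta)m$ and $\nu$ has no atom at $1$, so $\rho\to0$ as $\beta\uparrow1$.

Let $\beta_c$ be the infimum of the points of differentiability in $(1/2,1)$ at which $\rho-\kappa<\theta/2$. Then $\beta_c\in(1/2,1)$. Continuity of $\kappa$ gives
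$$|\rho_+(\beta_c)-\rho_-(\beta_c)-\theta_{n,L}|\le2/M.$$
Now let $L=L_n\to\infty$ sufficiently slowly. Since $\Phi_n(\beta_c)>0$, the error curve also jumps at $\beta_c$. ∎

## S-6 Proof of (6.1) and Theorem 8

Write $\epsilon=\epsilon_n$ and $m=m_n$. Direct calculation shows that $t_j=\operatorname{logit}v_j$ has density
$$\sqrt{\frac{p(1-p)}{2\pi n\mu^2}}\ e^{-n\mu^2/8}\cdot2\cosh(t/2)\,\exp\Big\{-\frac{(t-\operatorname{logit}p)^2}{2n\mu^2}\Big\}.$$
Also $u_j=u(t_j)$, where $u(t)=e^{-|t|/2}/\{2\cosh(t/2)\}$.

Dominated convergence gives the stated asymptotics of $\epsilon$. The density divided by $\epsilon$ converges to $\frac12\cosh(t/2)$ and is bounded by a multiple of it. Finally,
$$u_j=\exp\{-n\mu^2/2+O_P(\sqrt n)\}=o_P(\epsilon). \tag{S.8}$$

### S-6.1 Proof of (6.1)

The measure $\frac12u(t)\cosh(t/2)\,dt$ is a symmetric probability measure. Taking $F=\emptyset$ gives $\lambda(t)\le u(t)|G\cap S|$, and hence the upper bound.

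Now consider one of the $\mathcal N$ disjoint paths. If $F$ misses it, its first site contributes at least $u(t)$ to $\mathcal E(S\setminus F)$. Otherwise the site after its last visit to $F$ contributes $1$. Hence $\lambda(t)\ge\mathcal Nu(t)$. Finally, $P(\mathcal N\ge1)=\theta/p>0$.

### S-6.2 Proof of (6.2)

**Rounding.** Fix $T$, and call $j$ *doubtful* if $|t_j|\le T$. This has probability $O(\epsilon)$. Replace $v_j$ by $1_S(j)$ at every other site. Uniformly in $d$, this changes $\mathcal E(d)$ by at most $k\sum_ju_j1\{|t_j|>T\}$, whose mean is $O(e^{-T/2}m\epsilon)$.

It is therefore enough to prove (6.2) for the rounded criterion $x\epsilon|d|-\mathcal E(d)$ over $d\subset S$, with $\Lambda$ replaced by the integral $\Lambda_T$ over $[-T,T]$.

For doubtful $j$ and $s\ge4g$, define $\lambda_j^s$ like $\lambda(t_j)$: centre it at $j$, use the set $S$, treat all other sites as certain, and require $F\subset B(j,s)$. Put $\lambda_j^s=0$ for other $j$.

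If $s^D\epsilon\to0$, then $S$ agrees with the signals on $B(j,2s)\setminus\{j\}$ with probability tending to one, independently of $t_j$. So for fixed $s$, $\mathbb E\lambda_j^s/\epsilon$ has a limit $\Lambda_T^s$, and $\Lambda_T^s\downarrow\Lambda_T$ as $s\to\infty$. For growing $s$ with $s^D\epsilon\to0$, we have $\liminf\mathbb E\lambda_j^s/\epsilon\ge\Lambda_T$.

**Lower bound.** Fix $s$. First, reject exactly the clusters of diameter less than $s$ that neither contain nor adjoin a doubtful site. Then $\mathcal E=0$. The criterion divided by $m\epsilon$ tends to $x(p-\theta)$ as $n\to\infty$ and then $s\to\infty$.

Second, start from $S$. Remove the optimal set $F$ around each doubtful site that has no other doubtful site within distance $4s$. This removes $o_P(m)$ sites. The remaining doubtful sites number $O_P(m\epsilon^2)$, so
$$\mathcal E\le\sum_j\lambda_j^s+O_P(m\epsilon^2).$$
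The sum has variance $O(m\epsilon)$. Since $m\epsilon\to\infty$, the criterion divided by $m\epsilon$ is at least $xp-\Lambda_T^s-o_P(1)$. Now let $s\to\infty$.

**Upper bound.** Fix $\gamma>0$, then a large constant $a$, then a large integer $J$. Choose powers of two $L$ and $s$ with $a\le L^D\epsilon<2^Da$ and $s\asymp\sqrt L$. Tile $\mathbb T$ by cubes $Q$ of side $L$. Call $Q$ *regular* if the following hold.

1. For every set $F$ of at most $J$ sites, $S\setminus F$ satisfies the translate of $U_s$ at each dyadic subcube of $Q$ of side $s$.
2. The doubtful sites of $Q$ are more than $4s$ from each other and from the complement of $Q$.
3. $\sum_{j\in Q}\lambda_j^s\ge(\Lambda_T-\gamma)\epsilon L^D$.
4. $Q$ has at most $(\theta+\gamma)L^D$ sites that are $s$-large for $S$.

For the signals in place of $S$, property 1 fails for a given $F$ and subcube with probability at most $(1-p)^{-J}P(U_s^c)$. There are polynomially many relevant choices, so by (A3) it holds with probability tending to one.

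This transfers to $S$. Indeed, $|P(j\in S)-p|\le\epsilon$, so on $O(1/\epsilon)$ sites the two product laws have Kullback–Leibler divergence $O(\epsilon)$.

Property 2 holds with probability tending to one by a union bound, and property 4 does so by Chebyshev's inequality. The sum in property 3 has variance $O(\epsilon L^D)$, so that property fails with probability $O(1/a)$. Thus $Q$ is regular with probability at least $1-\gamma$.

Let $d\subset S$ maximize the rounded criterion. Call $i\in d$ a *cut site* if it is adjacent to a site of $S\setminus d$. Each cut site contributes at least $1/2$ to $\mathcal E(d)$, and $\mathcal E(d)\le x\epsilon m$. So for large $J$, all but a fraction $\gamma$ of the cubes have at most $J$ cut sites in themselves and the cubes touching them.

Let $Q$ be such a cube and also regular, and let $F$ be this set of cut sites. By property 1, the sites of $Q$ that are $s$-large for $S\setminus F$ are joined by paths in $S$ containing no cut site. They therefore all receive the same decision.

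*If they are accepted,* every rejected site of $Q$ that is $s$-large for $S$ lies within distance $s$ of $F$. There are $o(L^D)$ such sites.

*If they are rejected,* every cluster of $S\setminus d$ meeting $Q$ has diameter less than $s/2$. For doubtful $j\in Q$, let $F_j\subset B(j,s)$ be the union of those clusters that meet $G_j$.

In the problem defining $\lambda_j^s$, the only sites of $S\setminus F_j$ with nonzero cost lie in $G_j$ or are adjacent to $F_j$. All of them belong to $d$, and they satisfy $w_i(d)\le w_i(S\setminus F_j)$ by (F2). Hence the terms of $\mathcal E(d)$ in $B(j,2s)$ sum to at least $\lambda_j^s$. By properties 2 and 3, the terms in $Q$ sum to at least $(\Lambda_T-\gamma)\epsilon L^D$.

In both cases, the reward from the $s$-large sites of $Q$, less the terms of $\mathcal E(d)$ in $Q$, is at most
$$\epsilon L^D\big\{(x\theta-\Lambda_T)_++(x+1)\gamma\big\}.$$
For any other cube it is at most $x\epsilon L^D$, and such cubes have expected fraction at most $2\gamma$. The remaining sites of $S$ have expected reward at most $x\epsilon m(p-\theta+o(1))$.

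Letting $\gamma\to0$ gives the upper bound in expectation. With the lower bound in probability and non-negativity of the maximum, this proves (6.2).

### S-6.3 Location and size of the jump

Let $\beta=1-x\epsilon\ge1/2$, with $x$ bounded away from zero. By (S.8), a given finite cluster of signals is, with probability tending to one, a cluster of $S$ on which $w_i(S)>\beta$ throughout. It is then rejected entirely. Since $\hat d\subset S$, it follows that
$$|\hat d\setminus\mathcal C|/m\to p-\theta\ \text{ in probability},\qquad\kappa(\beta)\to p-\theta. \tag{S.9}$$

Taking $m_n$ large enough in (6.2) gives $\Phi_n(1-x\epsilon)/\epsilon\to\Psi(x)$. Put $x_c=\Lambda/\theta$. By convexity, $\rho_\pm(1-x\epsilon)$ tends to $p-\theta$ for $0<x<x_c$ and to $p$ for $x>x_c$, locally uniformly.

The first limit, (S.9) and the definition of $\beta_c$ give $\liminf(1-\beta_c)/\epsilon\ge x_c$. The second, together with $\rho_\pm\le P(0\in S)\to p$ on $(1/2,1)$, leaves no room for a jump of size near $\theta$ beyond any $x>x_c$. Hence $(1-\beta_c)/\epsilon\to x_c$.

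Since the jump tends to $\theta$, we get $\rho_-(\beta_c)\to p-\theta$ and $\rho_+(\beta_c)\to p$. As $\Psi(x_c)=x_c(p-\theta)$,
$$\frac{\alpha_-(\beta_c)}\epsilon\to0,\qquad\frac{\alpha_+(\beta_c)}\epsilon\to x_c-\frac{x_c(p-\theta)}p=\frac\Lambda p.$$
Finally, the right side of (S.1) has mean $m\epsilon\{(k-1)p+\frac12+o(1)\}$, and $\rho_-(1/2)\to p$. This gives the bound on $\bar\alpha_n$. ∎

## S-7 Proof of Theorem 9

Write $\beta=1-x\epsilon_n$. For fixed positive $x\ne x_c$, (6.2) and convexity give $R/m_n\to\Psi'(x)$ in probability. By (2.1), $mFDR_{\mathbf X_n}/\epsilon_n$ then tends to $0$ if $x<x_c$ and to $\Lambda/p$ if $x>x_c$.

This ratio is bounded by $x$, so $mpBFDR/\epsilon_n$ has the same limits. Continuity in $\beta$ gives a penalty with $mpBFDR=\alpha_n$.

Now let $\beta_n=1-x_n\epsilon_n$ be any calibrated sequence. By (2.1), $x_n$ is bounded away from zero, so $P(R>0)\to1$. Monotonicity of $mFDR_{\mathbf X_n}$ and the limits just found force $x_n\to x_c$.

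By Theorem 5(a) and (S.9), there are variables $\xi_n\in\{0,1\}$ such that
$$\frac{|\mathcal C\cap\hat d|}{|\mathcal C|}=\xi_n+o_P(1),\qquad\frac R{m_n}=p-\theta+\theta\xi_n+o_P(1).$$
The left side of (6.2) is $1$-Lipschitz in $x$, so (2.1) gives
$$\frac{mFDR_{\mathbf X_n}}{\epsilon_n}=x_c-\frac{x_c(p-\theta)}{p-\theta+\theta\xi_n}+o_P(1)=\frac\Lambda p\,\xi_n+o_P(1).$$
The left side is bounded. Taking expectations and using calibration gives $P(\xi_n=1)\to q$.

Finally, by (F3), the number of errors differs from $\mathcal E(\hat d)$ by $O_P(\sqrt{m_n\epsilon_n})=o_P(m_n\epsilon_n)$. So $mFDP/\epsilon_n$ has the same expansion. ∎
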